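# The Generalization Error of Iterative Pseudo-Labelling in Every Dimension and at Every Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalization error (gen-error) of iterative self-training with pseudo-labels on the binary Gaussian mixture model (bGMM). He, Yan and Tan determined it up to an unquantified $o(1)$ term, for a fixed dimension $d$ and a fixed iteration $t$, as the batch size $m$ grows. We give a formula that holds for all $d\ge2$, all $t$ and any number of labels. Its error is $O(\log m/m)$ when $d/m$ stays away from an explicit critical ratio, and $O((\log m/m)^{1/4})$ without restriction. The exponent $1/4$ is optimal for this formula. Below the critical ratio, sampling noise reduces the effective number of labels by an explicit factor, and the gen-error settles on a plateau. The plateau is not permanent: after exponentially many iterations the labels are forgotten and the gen-error rises.

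## 1. Introduction

Self-training is among the simplest methods of semi-supervised learning (SSL). A model fitted to a few labelled examples assigns pseudo-labels to an unlabelled batch, is refitted to that batch, and then labels the next one. Since the model is trained on its own predictions, its training loss can be misleading. The gen-error measures by how much.

He, Yan and Tan (2022) computed the gen-error of this procedure on the bGMM as $m\to\infty$ with all other parameters fixed. Their theorem does not say how large $m$ must be, what happens when $d$ is comparable to $m$, or whether the saturation seen after a few iterations lasts. We answer these questions with one non-asymptotic theorem.

### 1.1 Related Works

**Semi-supervised learning:** Besides He, Yan and Tan (2022), the closest work is Oymak and Gulcu (2020). For the same algorithm, they proved a one-step concentration bound for the correlation with the true mean. They also found its limit after a fixed number of iterations when $d$, $m$ and the number of labels grow proportionally. Our map $F$ is their recursion in different coordinates. Frei et al. (2021) gave convergence guarantees for gradient-based self-training. Takahashi (2022) analysed convex losses by the non-rigorous replica method. He et al. (2022) characterized the gen-error of a Gibbs algorithm with pseudo-labels, and Wu, Yang and Sun (2026) studied signal forgetting in self-trained linear regression.

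**Iterations with fresh samples:** Chandrasekher, Pananjady and Thrampoulidis (2021) and Chandrasekher, Lou and Pananjady (2022) compared other nonconvex iterations with deterministic recursions, with high probability. Bounds on individual paths cannot go below the $m^{-1/2}$ scale of the fluctuations, so we work with expectations.

**Small random perturbations:** The idea that noise near an unstable fixed point acts as a random initial condition appears in Barbour, Chigansky and Klebaner (2016) and Baker et al. (2018). Exponentially slow transitions between stable points are classical (Freidlin and Wentzell, 1984), and Berglund and Gentz (2002) studied noisy pitchfork bifurcations. Our proofs also use the telescoping method of Talay and Tubaro (1990) and Lindeberg's replacement method. The work here lies in obtaining errors that are uniform in time, in the starting point and through the bifurcation.

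### 1.2 Contributions

1. In Section 3, we reduce the gen-error exactly to a scalar Markov chain.
2. In Section 4, we characterize the gen-error uniformly in the dimension, the iteration and the number of labels (Theorem 2). We also determine the logarithm of the forgetting time up to constant factors.
3. We derive the long-run values of the gen-error (Corollary 3), prove a variance threshold for the plateau (Corollary 4), and show that the exponent $1/4$ is attained (Proposition 5).

## 2. Problem Setup

Fix a unit vector $\mu\in\mathbb R^d$ and $\sigma>0$. The label $Y$ is uniform on $\{\pm1\}$ and $X\mid Y\sim\mathcal N(Y\mu,\sigma^2I_d)$. Up to an additive constant, the negative log-likelihood loss is $l(\theta,(X,Y))=\|X-Y\theta\|^2/(2\sigma^2)$. We assume $n\ge1$ and $m,d\ge2$. The algorithm is that of He, Yan and Tan.

- **Step 1:** From $n$ labelled examples, compute $\theta_0=\frac1n\sum_iY_iX_i$.
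- **Step 2:** At iteration $t\ge1$, draw $m$ fresh unlabelled examples $X_i'$ and set $\hat Y_i'=\operatorname{sgn}(\theta_{t-1}^\top X_i')$.
- **Step 3:** Compute $\theta_t=\frac1m\sum_i\hat Y_i'X_i'$ and return to Step 2.

With $(X,Y)$ an independent test example, the gen-error at iteration $t\ge1$ is
$$
\mathrm{gen}_t=\mathbb E\Big[l(\theta_t,(X,Y))-\frac1m\sum_{i=1}^m l(\theta_t,(X_i',\hat Y_i'))\Big].
$$
Its supervised counterpart is $\mathrm{gen}_0=d/n$.

We write $s=1/\sigma$, $\gamma=d/m$ and $\alpha_t=\mu^\top\theta_t/\|\theta_t\|$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\xi$ is an independent standard normal variable. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\sigma$ and may change from line to line.

## 3. General Results

For $x\in\mathbb R$, define
$$
\begin{gathered}
a(x)=2\Phi(sx)-1,\qquad q(x)=2\varphi(sx),\qquad h(x)=sxa(x)+q(x)=\mathbb E|sx+\xi|,\\
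j(x)=sa(x)+xq(x),\qquad r(x)=j(x)^2+(1-x^2)q(x)^2 .
\end{gathered}
$$
In the notation of He, Yan and Tan, $j=J_\sigma/\sigma$ and $r=(J_\sigma^2+K_\sigma^2)/\sigma^2$.

**Proposition 1 (Reduction to a scalar chain).** *The sequence $(\alpha_t)$ is a Markov chain on $[-1,1]$. Its transition operator $P$ depends only on $(\sigma,m,d)$ and commutes with the reflection $x\mapsto-x$. For $t\ge1$,*
$$
\mathrm{gen}_t=\frac{d+s^2}{m}+\mathbb E\Big[\Big(1-\frac1m\Big)r(\alpha_{t-1})-sj(\alpha_{t-1})\Big].\tag{1}
$$

Appendix A contains the proof, which follows their one-step calculation. Since $\theta_0\sim\mathcal N(\mu,\sigma^2I_d/n)$, the chain starts from
$$
\alpha_0=\frac{s\sqrt n+\xi_0}{\sqrt{(s\sqrt n+\xi_0)^2+\chi^2_{d-1}}},\tag{2}
$$
where $\xi_0\sim\mathcal N(0,1)$ is independent of the chi-squared variable.

Let $F_\sigma=j/\sqrt r$, and let powers of a map denote its iterates. The main theorem of He, Yan and Tan states that, for fixed $n,d,t$ and $m\to\infty$,
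$$
\mathrm{gen}_t=\mathbb E\Big[\Big(1-\frac1m\Big)r(F_\sigma^{t-1}(\alpha_0))-sj(F_\sigma^{t-1}(\alpha_0))\Big]+o(1).\tag{3}
$$

## 4. Main Results on bGMM

### 4.1 Definitions

Define the correlation map on $\mathbb R$, its slope at zero, and the critical ratio by
$$
F(x)=\frac{j(x)}{\sqrt{r(x)+\gamma}},\qquad
\lambda=F'(0)=\frac{1+s^2}{\sqrt{1+\pi\gamma/2}},\qquad
\gamma_c=\frac2\pi(2s^2+s^4).
$$
Then $\lambda>1$ exactly when $\gamma<\gamma_c$. We measure the distance from criticality by
$$
\eta=\max\big\{|\lambda-1|,\ \sqrt{\log m/m}\big\}.
$$

Let $C_0\ge1$ be a sufficiently large constant depending only on $\sigma$. Call $(m,d)$ *supercritical* if $\lambda-1\ge\sqrt{C_0\log m/m}$. In that case, set
$$
\kappa=\sqrt{\frac{1+s^2}{\gamma_cm-d}},
$$
and let $\rho$ be the spectral radius of $P$ on bounded measurable odd functions with the supremum norm. Otherwise, set $\kappa=0$ and $\rho=1$.

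### 4.2 Main Theorem

**Theorem 2 (Uniform characterization of the gen-error).** *Let $\bar\alpha_t=F^t(\alpha_0+\kappa\xi)$ and*
$$
\widehat{\mathrm{gen}}_t=\frac dm+\mathbb E\big[r(\bar\alpha_{t-1})-\rho^{t-1}s\,j(\bar\alpha_{t-1})\big].
$$
*For all $n,t\ge1$ and all $m,d\ge2$,*
$$
\big|\mathrm{gen}_t-\widehat{\mathrm{gen}}_t\big|\le\frac{C\log m}{m\eta^{3/2}}\le C\Big(\frac{\log m}{m}\Big)^{1/4}.\tag{4}
$$
*In the supercritical case,*
$$
e^{-Cm\eta^2}\le1-\rho\le e^{-cm\eta^2}.\tag{5}
$$

The proof occupies Appendices B–D.

First, if $|\gamma-\gamma_c|$ is bounded below, the error is of order at most $\log m/m$, uniformly in $n$, $d$ and $t$. By (5), the factor $\rho^{t-1}$ can then be omitted for exponentially many iterations, which leaves a fully explicit formula.

Second, the theorem contains (3). For fixed $d$ and $t$, the quantities $\gamma$, $\kappa^2$ and $1-\rho^{t-1}$ are of order at most $1/m$. A Taylor expansion then gives (3) with a remainder of order at most $\log m/m$.

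Third, the theorem describes the long run. For $0<\gamma<\gamma_c$, the map $F$ has a unique positive fixed point $x_*$ (Lemma 6). For $\gamma=0$, set $x_*=1$.

**Corollary 3 (Long-run gen-error).** *Fix $n$. Let $m\to\infty$ with $d/m\to\gamma\in[0,\infty)$ and $t/\log m\to\infty$.*

*(i) If $\gamma\ge\gamma_c$, then $\mathrm{gen}_t\to\gamma+2/\pi$.*

*(ii) If $\gamma<\gamma_c$ and $t(1-\rho)\to\tau\in[0,\infty]$, then*
$$
\mathrm{gen}_t\to\gamma+r(x_*)-e^{-\tau}s\,j(x_*)\big(2\Phi(s\sqrt{n_{\rm eff}})-1\big),
\qquad n_{\rm eff}=n\,\frac{\gamma_c-\gamma}{\gamma_c+s^2\gamma}.
$$

Thus both $\kappa$ and $\rho$ matter at leading order. The deterministic recursion alone would give $n$ in place of $n_{\rm eff}$ and would miss the factor $e^{-\tau}$. Moreover, (3) cannot hold uniformly in $t$, even for fixed $d$. Its main term has a single limit as $m,t\to\infty$, because $F_\sigma$ is increasing on $[-1,1]$, whereas the limits for $\tau=0$ and $\tau=\infty$ differ.

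Fourth, He, Yan and Tan observed numerically that pseudo-labelling lowers the gen-error only below a critical variance. We can decide this on the plateau. For fixed $d$ and $\tau=0$, the limit in Corollary 3 is
$$
\Gamma(\sigma)=h(1)^2-s\,h(1)\big(2\Phi(s\sqrt n)-1\big).
$$

**Corollary 4 (Variance threshold).** *The function $\Gamma$ increases strictly from $0$ to $2/\pi$. If $d/n<2/\pi$, there is a unique $\sigma_0$ such that $\Gamma(\sigma)<\mathrm{gen}_0$ exactly when $\sigma<\sigma_0$. If $d/n\ge2/\pi$, then $\Gamma(\sigma)<\mathrm{gen}_0$ for every $\sigma$.*

Finally, the last bound in (4) is sharp up to its logarithm.

**Proposition 5 (Sharpness).** *There is $\tau>0$ such that, for $d=\lceil\gamma_cm\rceil$, $n=\lceil\sqrt m\rceil$, $t=1+\lfloor\tau\sqrt m\rfloor$ and all large $m$, we have $|\mathrm{gen}_t-\widehat{\mathrm{gen}}_t|\ge cm^{-1/4}$.*

These three results are proved in Appendix E.

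## 5. Concluding Remarks and Future Work

Three changes make (3) valid in every dimension and at every iteration: the ratio $d/m$, a Gaussian perturbation of the initial correlation, and a geometric forgetting factor. We have not identified the sharp constant in the exponent of (5), removed the logarithm in (4), or tracked the dependence on $\sigma$. Reusing one unlabelled batch at every iteration destroys the Markov structure used here and would need a different argument.

## Appendix A. Proof of Proposition 1

Condition on the past. Put $u=\theta_{t-1}/\|\theta_{t-1}\|$, $x=\alpha_{t-1}$ and $\beta=\sqrt{1-x^2}$. Write $\mu=xu+\beta u'$ with $u'$ a unit vector orthogonal to $u$.

The vector $\operatorname{sgn}(u^\top X)X$ is even in $X$, so we may take $X_i'/\sigma\sim\mathcal N(s\mu,I_d)$. In an orthonormal basis beginning with $u,u'$, the first two coordinates of $\hat Y_i'X_i'/\sigma$ are
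$$
H_i=|sx+g_i|,\qquad B_i=s\beta A_i+G_i,\qquad\text{where }A_i=\operatorname{sgn}(sx+g_i).
$$
Here $g_i$, $G_i$ and the remaining coordinates are independent standard normals. Let $H,A,G,B$ denote averages over $i\le m$. Then
$$
\alpha_t=\frac ND,\qquad N=\frac{\mu^\top\theta_t}\sigma=xH+\beta B,\qquad D^2=\frac{\|\theta_t\|^2}{\sigma^2}=H^2+B^2+\frac{\chi^2}m,\tag{6}
$$
where $\chi^2$ is independent of the other variables and has $d-2$ degrees of freedom. This proves the Markov property. Negating $\theta_{t-1}$ negates $\theta_t$, which gives the symmetry.

We have $\mathbb EH=h$, $\mathbb EB=s\beta a$, $xh+s\beta^2a=j$ and $h^2+s^2\beta^2a^2=r$, with all functions evaluated at $x$. Since $\mathbb E\|X/\sigma\|^2=d+s^2$,
$$
\mathbb EN=j(x),\qquad \mathbb ED^2=r(x)+\frac{d+s^2-r(x)}m.
$$
Expanding the squares in the loss gives $\mathrm{gen}_t=\mathbb E[D^2-sN]$, and (1) follows. ∎

## Appendix B. Auxiliary Lemmas

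Let $L=\sqrt{1+\sigma^2}$ and $\ell_k=\sup_{\mathbb R}|F^k|$, so that $\ell_0=\infty$. For $U\in C^2(\mathbb R)$, define
$$
[U]_\ell=\int_{-\ell}^{\ell}|U'|+\sup_{|y|\le\ell}\big(|yU'(y)|+|y^2U''(y)|\big),\qquad [U]=[U]_\infty .
$$

**Lemma 6 (The map $F$).**

*(a) $F$ is odd, maps $[-1,1]$ into itself, and is increasing and strictly concave on $[0,L]$. On that interval, $F(x)\le\lambda x(1-x^2/(3L^2))$. Also $|F''(x)|\le C\lambda|x|$ on $\mathbb R$, and*
$$
\ell_k\le C\big(\sqrt{(\lambda-1)_+}+k^{-1/2}\big)\qquad(k\ge1).
$$

*In the supercritical case, the following also hold.*

*(b) $[\psi\circ F^k]\le C[\psi]_{\ell_k}$ for all $k\ge0$ and $\psi\in C^2(\mathbb R)$.*

*(c) There is a unique positive fixed point $x_*<1$, and $x_*^2\asymp\eta$. We have $F'\ge c$ on $[-1,1]$. For a constant $c_1\in(0,1/2]$, we have $F'\le1-c\eta$ on $[(1-c_1)x_*,L]$.*

*(d) If $|y|\ge m^{-2}$ and $k\ge C\log m/\eta$, then $|F^k(y)-x_*\operatorname{sgn}y|\le1/m$.*

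**Proof.** (a) The functions $j,r$ are bounded, their derivatives have Gaussian decay, and $r\ge s^2a^2+q^2\ge c$. Hence the first three derivatives of $F$ are bounded by $C\lambda e^{-cx^2}$. Oddness gives the bound on $F''$. On $[-1,1]$ we have $r\ge j^2$, so $|F|<1$ there.

Differentiation gives
$$
j'=s^2q\,(L^2-x^2),\qquad r'=2saj',\qquad F'=\frac{j'\,(qh+\gamma)}{(r+\gamma)^{3/2}},\qquad (qh)'=sq\,(a-sxh).
$$
For $x\ge0$ we have $a\le sx\sqrt{2/\pi}\le sxh$. Thus $F'(x)=(1-x^2/L^2)g(x)$, where $g$ is positive and nonincreasing on $[0,L]$ and $g(0)=\lambda$. This gives monotonicity, strict concavity, and
$$
g(x)\,x\Big(1-\frac{x^2}{3L^2}\Big)\le F(x)\le\lambda x\Big(1-\frac{x^2}{3L^2}\Big).
$$
In particular,
$$
0\le\frac{xF'(x)}{F(x)}\le1-\frac{2x^2}{3L^2}\qquad(0<x\le L).\tag{7}
$$

On $[L,\infty)$, $F$ decreases to $s/\sqrt{s^2+\gamma}$. So $\ell_1=F(L)\le LF(1)<L$ and $\ell_{k+1}=F(\ell_k)\le\ell_k$. As long as $\ell_k^2\ge6L^2(\lambda-1)_+$, we have $\ell_{k+1}\le\ell_k(1-\ell_k^2/(6L^2))$, and hence $\ell_{k+1}^{-2}\ge\ell_k^{-2}+1/(3L^2)$. The bound on $\ell_k$ follows.

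(b) The map $F^k$ has at most three monotone pieces, which bounds the integral. Put $\partial=y\frac{d}{dy}$, $e_k=\partial F^k/F^k$ and $y_i=F^i(y)$. Then
$$
\partial(\psi\circ F^k)=(\partial\psi)(y_k)\,e_k,\qquad
\partial^2(\psi\circ F^k)=(\partial^2\psi)(y_k)\,e_k^2+(\partial\psi)(y_k)\,\partial e_k .
$$
It suffices to bound $e_k$ and $\partial e_k$ for $y>0$.

For $y\le L$, we have $e_k(y)=\prod_{i<k}e_1(y_i)\in[0,1]$. Both $F'(y)$ and $F(y)/y$ have derivative $O(y)$, and $F(y)/y\ge c$. So (7) gives $|\partial e_1|\le Cy^2\le C'(1-e_1)$. The product rule now yields a telescoping sum:
$$
|\partial e_k(y)|\le C\sum_{i<k}(1-e_1(y_i))\,e_i(y)=C\sum_{i<k}\big(e_i(y)-e_{i+1}(y)\big)\le C.
$$
For $y>L$ and $k\ge1$, use $e_k=e_1\cdot(e_{k-1}\circ F)$ and the boundedness of $e_1$ and $\partial e_1$.

(c) Existence and uniqueness follow from (a) and $\ell_1<L$. The upper bound on $F$ gives $x_*^2\le C\eta$, while $\eta x_*=\lambda x_*-F(x_*)\le Cx_*^3$. The formula for $F'$ gives $F'\ge c$ on $[-1,1]$. By (7), $F'(x_*)\le1-cx_*^2$. The last claim follows from concavity and $|F''(x)|\le C|x|$.

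(d) Put $\underline x=(1-c_1)x_*$. By (c), $F(\underline x)\ge(1+c\eta)\underline x$. By concavity, $F(y)\ge(1+c\eta)y$ on $[0,\underline x]$. An orbit started at $y\ge m^{-2}$ therefore enters $[\underline x,L]$ within $C\log m/\eta$ steps. After that, its distance to $x_*$ contracts by a factor $1-c\eta$ per step. ∎

Next, we centre the variables in (6):
$$
\zeta=\Big(H-h,\ B-s\beta a,\ \frac{\chi^2-d}{m+d}\Big),\qquad
M_x(\zeta)=\frac{j+x\zeta_1+\beta\zeta_2}{\sqrt{(h+\zeta_1)^2+(s\beta a+\zeta_2)^2+\gamma+(1+\gamma)\zeta_3}}.
$$
From $x$, the chain moves to $\alpha'=M_x(\zeta)$, and $M_x(0)=F(x)$.

**Lemma 7 (One-step noise).** *We have $\|\mathbb E\zeta\|\le C/m$ and $\mathbb E\|\zeta\|^p\le C_pm^{-p/2}$. The variable $Z=\alpha'-F(x)$ satisfies*
$$
|\mathbb EZ|\le C/m,\qquad \Pr(|Z|>z)\le Ce^{-cmz^2}\quad(z>0).
$$
*For $|b|\le c$, the same bounds hold for $Z=M_x(\zeta_1,\zeta_2-b,\zeta_3)-M_x(0,-b,0)$.*

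**Proof.** The mean of $\zeta$ is $(0,0,-2/(m+d))$. Sub-Gaussian and chi-squared tail bounds give $\Pr(\|\zeta\|>z)\le Ce^{-cm\min(z,z^2)}$. On a ball of constant radius about zero, the squared denominator of $M_x$ is at least $c(1+\gamma)$. The first two derivatives of $M_x$ are therefore bounded there. Since $|Z|\le2$, it follows that always $|Z|\le C\|\zeta\|$ and $Z=\nabla M_x(0,-b,0)\cdot\zeta+O(\|\zeta\|^2)$. ∎

**Lemma 8 (Overlap).** *Suppose $\gamma\le\gamma_c$ and $\Delta:=|\arccos x-\arccos\tilde x|+m^{-1/2}\le c$. Then one step from $x$ and one step from $\tilde x$ can be coupled to agree with probability at least $e^{-Cm\Delta^2}$.*

**Proof.** With $\vartheta=\arccos x$ and $\omega=\arctan(B/H)$, equation (6) becomes
$$
\alpha'=\frac{\cos(\vartheta-\omega)}{\sqrt{1+\chi^2\cos^2\omega/(mH^2)}}.\tag{8}
$$
Use tildes for the second copy. With probability at least $1/2$, all of $H,A,\tilde H,\tilde A$ lie within $C/\sqrt m$ of their means. Condition on such values. The centres $\omega_0=\arctan(s\beta A/H)$ and $\tilde\omega_0$ differ by $O(\Delta)$ and are bounded away from $\pm\pi/2$. The conditional density of $\omega$ is
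$$
\sqrt m\,H\sec^2\omega\ \varphi\big(\sqrt m\,H(\tan\omega-\tan\omega_0)\big).\tag{9}
$$
So $\vartheta-\omega$ and $\tilde\vartheta-\tilde\omega$ both have density at least $c\sqrt m\,e^{-Cm\Delta^2}$ on the interval of length $m^{-1/2}$ centred at $\vartheta-\omega_0$. We can make them agree in this interval with probability at least $ce^{-Cm\Delta^2}$.

On that event, the coefficients of $\chi^2$ and $\tilde\chi^2$ in (8) have ratio $1+O(\Delta)$. The two scaled chi-squared laws thus have KL-divergence $O(d\Delta^2)=O(m\Delta^2)$. By the Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$, they can be made to agree with probability at least $\frac12e^{-Cm\Delta^2}$. Constant prefactors are absorbed because $m\Delta^2\ge1$. ∎

## Appendix C. Proof of Theorem 2 Outside the Supercritical Case

By (1), in every case (4) follows once we prove that, for $\psi\in\{j,r\}$, $|x|\le1$ and $t\ge0$,
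$$
P^t\psi(x)=\rho_\psi^t\,\mathbb E\psi(F^t(x+\kappa\xi))+O\Big(\frac{\log m}{m\eta^{3/2}}\Big),\qquad \rho_j=\rho,\quad\rho_r=1.\tag{10}
$$

Here $\kappa=0$ and $\rho=1$. Let $U_k=\psi\circ F^k$. If $k(\lambda-1)_+\le1$, the chain rule and Lemma 6(a) give, on $[-1,1]$,
$$
|(F^k)'|\le\lambda^k\le e,\qquad |(F^k)''|\le C\lambda^k\sum_{i<k}\lambda^i|F^i|\le C\lambda^k\sqrt{k+1}.
$$
Taylor's formula and Lemma 7 then give $|PU_k-U_{k+1}|\le C\lambda^k\sqrt{k+1}/m$. Since $P$ is a contraction in the supremum norm, telescoping yields
$$
|P^t\psi-U_t|\le\frac Cm\sum_{k<t}\lambda^k\sqrt{k+1}\qquad\text{if }t(\lambda-1)_+\le1.\tag{11}
$$

If $\lambda\le1-\sqrt{\log m/m}$, then $\eta=1-\lambda$. The sum is at most $C\eta^{-3/2}$ for every $t$, which proves (10).

In the remaining case, $\log m\le m\eta^2\le C_0\log m$. For $t\le T=\lfloor1/\eta\rfloor$, the right side of (11) is $O(1/(m\eta^{3/2}))$. For $t\ge T$, Lemma 6(a) gives $U_t=\psi(0)+O(\sqrt\eta)$. Hence $P^T\psi=\psi(0)+O(\sqrt\eta)$ uniformly, and the same holds for $P^t\psi$ whenever $t\ge T$. As $\sqrt\eta\le C_0\log m/(m\eta^{3/2})$, this proves (10). ∎

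## Appendix D. Proof of Theorem 2 in the Supercritical Case

The constants in this appendix do not depend on $C_0$, which is chosen last. Put
$$
\varepsilon=\frac{\log m}{m\eta^2}\le\frac1{C_0},\qquad v=\frac{1+s^2}{2/\pi+\gamma},\qquad SU(x)=\mathbb EU(x+\kappa\xi).
$$
Since $\eta=\lambda-1\le s^2$, taking $C_0$ large also makes $m$ large. The error allowed in (10) is $O(\varepsilon\sqrt\eta)$, and $1/m\le C\varepsilon\sqrt\eta$. By the definition of $\kappa$,
$$
\lambda^2\kappa^2=\kappa^2+\frac vm,\qquad \kappa^2\asymp\frac1{m\eta},\qquad\kappa^2\ge\frac cm.\tag{12}
$$

### D.1 One Iteration

**Lemma 9 (Smoothed comparison).** *For $|x|\le1$ and $U\in C^2(\mathbb R)$,*
$$|PSU(x)-S(U\circ F)(x)|\le C\kappa^2[U].$$

**Proof.** Normalize so that $[U]=1$ and $U(0)=0$. Then $|U|\le1$. Put $u=SU$ and $w(y)=|y|+\kappa$. We first show that
$$
|u'|\le C/w,\qquad |u^{(k)}|\le Cw^{-2}\kappa^{2-k}\quad(k=2,3,4).\tag{13}
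$$
For $|y|\le\kappa$, differentiate the Gaussian kernel. For $|y|>\kappa$, split $U$ with a smooth cutoff that equals one within distance $|y|/4$ of $y$ and vanishes beyond distance $|y|/2$. The near part has first and second derivatives $O(|y|^{-1})$ and $O(y^{-2})$, and we put any further derivatives on the kernel. The far part contributes $O(\kappa^{-k}e^{-cy^2/\kappa^2})$ to the $k$th derivative. This proves (13).

Since $|F(x)|\ge c|x|$ and $\kappa\ge c/\sqrt m$, we also have
$$
\frac1{w(y)}\le\frac{C(1+\sqrt m\,|y-F(x)|)}{w(x)}.\tag{14}
$$

Write $N$ as the average of $N_i=xH_i+s\beta^2A_i+\beta G_i$. These variables have bounded moments, $\mathbb EN_i=j(x)=O(|x|)$ and $\mathbb EN_i^2=1+s^2$. Because $\mathbb EA_i=O(|x|)$ and $\mathbb EH_iA_i=sx$, both the third central moment of $N_i$ and $\operatorname{Cov}(H_i,N_i)$ are $O(|x|)$.

**Step 1: Remove the random denominator.** Put $\bar D=\sqrt{r(x)+\gamma}$, $R=N/\bar D$ and $f(y)=yu'(y)$. By (13), $|f|\le C$, $|f'|\le C/w$ and $|f''|\le Cm$. Expanding $\alpha'=R\cdot\bar D/D$ and using $|y^2u''(y)|\le C$, we obtain
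$$
u(\alpha')=u(R)-\frac{h\zeta_1+s\beta a\zeta_2+(1+\gamma)\zeta_3/2}{\bar D^2}\,f(R)+O(\|\zeta\|^2).
$$
This is Taylor's formula for small $\|\zeta\|$. It holds otherwise because $u$ and $f$ are bounded. Each linear term has expectation $O(1/m)$:

- The variable $\zeta_3$ is independent of $R$ and has mean $O(1/m)$.
- By (14), $\mathbb E\zeta_2f(R)=\mathbb E\zeta_2[f(R)-f(F(x))]=O(1/(mw(x)))$. Its coefficient is $O(|x|)$.
- Put $R'=R-(N_1-j)/(m\bar D)$, which is independent of the first example. Exchangeability and Taylor's formula give
$$
\mathbb E\zeta_1f(R)=\mathbb E(H_1-h)f(R)=\frac{\operatorname{Cov}(H_1,N_1)}{m\bar D}\,\mathbb Ef'(R')+O(1/m).
$$
This is $O(1/m)$, since $\mathbb E|f'(R')|\le C/w(x)$ by (14).

Hence $Pu(x)=\mathbb Eu(R)+O(1/m)$.

**Step 2: Make the noise Gaussian.** In $R=F(x)+\frac1m\sum_i(N_i-j)/\bar D$, replace the variables $(N_i-j)/\bar D$ one at a time by independent $\mathcal N(0,v)$ variables. The variances differ by $O(x^2)$ and the third moments by $O(|x|)$. Expand around the sum with the exchanged term omitted. By (13) and (14), each exchange changes the expectation of $u$ by at most
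$$
C\Big(\frac{x^2}{m^2w(x)^2}+\frac{|x|}{m^3w(x)^2\kappa}+\frac1{m^4\kappa^4}\Big)\le\frac C{m^2}.
$$
With (12), this gives $Pu(x)=\mathbb EU(R_0)+O(1/m)$, where $R_0=F(x)+\lambda\kappa\xi$.

**Step 3: Move the noise inside $F$.** Put
$$
\Delta=F(x+\kappa\xi)-R_0=\int_x^{x+\kappa\xi}(F'(y)-\lambda)\,dy.
$$
Let $\mathcal E=\{\kappa|\xi|<c|x|\}$, with $c$ so small that on $\mathcal E$ both $R_0$ and $R_0+\Delta$ lie within $|F(x)|/2$ of $F(x)$. On $\mathcal E$ we have $|\Delta|\le Cx^2\kappa|\xi|$ and $\Delta=(F'(x)-\lambda)\kappa\xi+O(|x|\kappa^2\xi^2)$. Therefore
$$
U(R_0+\Delta)-U(R_0)=U'(F(x))(F'(x)-\lambda)\kappa\xi+O(\kappa^2\xi^2).
$$
The first term integrates to zero over the symmetric event $\mathcal E$.

Off $\mathcal E$, we have $|\Delta|\le C\kappa^3|\xi|^3$. The contribution of this event is at most
$$
\int|U'(y)|\Pr\big(|R_0-y|\le C\kappa^3|\xi|^3\big)\,dy\le C\kappa^2\sum_{k\ge0}(k+1)^3\varphi(k)\le C\kappa^2,
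$$
where we split the probability according to $k\le|\xi|<k+1$. ∎

### D.2 The Early Iterations

Apply Lemma 9 to $U=\psi\circ F^k$ and telescope. Using Lemma 6(b) and $|S\psi-\psi|\le\kappa^2\|\psi''\|_\infty$, we get
$$
|P^t\psi-S(\psi\circ F^t)|\le C\kappa^2\Big(\|\psi''\|_\infty+\sum_{k<t}[\psi]_{\ell_k}\Big).\tag{15}
$$
Let $T=\lceil C\log m/\eta\rceil$, with the constant of Lemma 6(d). For $\psi\in\{j,r\}$, we have $[\psi]_{\ell_k}\le C(\sqrt\eta+(k+1)^{-1/2})$. Hence
$$
P^t\psi=S(\psi\circ F^t)+O(\varepsilon\sqrt\eta)\qquad(t\le T).\tag{16}
$$

Put $\Theta(x)=2\Phi(x/\kappa)-1$. Since $\Pr(|x+\kappa\xi|<m^{-2})\le C/m$, Lemma 6(d) gives
$$
S(r\circ F^t)=r(x_*)+O(1/m),\qquad S(j\circ F^t)=j(x_*)\Theta+O(1/m)\qquad(t\ge T).\tag{17}
$$

Define
$$
W=\{x\in[0,1]:|x-x_*|\le c_1x_*\},\qquad W_0=\{x\in[0,1]:|x-x_*|\le c_1x_*/2\}.
$$
Take a smooth bump $0\le\psi\le1$ that equals one for $|y-x_*|\le c_1x_*/4$ and vanishes for $|y-x_*|\ge c_1x_*/2$. It can be chosen with $[\psi]\le C$ and $\|\psi''\|_\infty\le C/\eta$. Applying (15) and Lemma 6(d) to $\psi$ and its reflection gives $P^T(x,\pm W_0)\ge\Phi(\pm x/\kappa)-C\varepsilon$. The two probabilities sum to at most one, so
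$$
P^T(x,\pm W_0)=\Phi(\pm x/\kappa)+O(\varepsilon)\qquad(|x|\le1).\tag{18}
$$

### D.3 Confinement and Mixing

**Lemma 10.** *(a) Started in $W_0$, the chain leaves $W$ within $k$ steps with probability at most $2(k+1)e^{-cm\eta^2}$.*

*(b) There is an integer $T_1$ such that $\nu=P^{T_1}(x_*,\cdot)$ satisfies $\nu(W)\ge1-1/m$ and $\mathrm{TV}(P^{T_1}(x,\cdot),\nu)\le C/m$ for every $x\in W_0$.*

**Proof.** (a) Let $b=c_2m\eta x_*$, $V(x)=\cosh(b(x-x_*))$ and $V_0=e^{c_1bx_*/2}$. We choose $c_2$ small. For large $C_0$ we have $b\ge1$, so Lemma 7 gives $\mathbb Ee^{\pm bZ}\le e^{Cb^2/m}$. By Lemma 6(c) and the convexity of $\log\cosh$, on $W$,
$$
PV\le e^{Cb^2/m}V^{1-c\eta}\le V_0^{c\eta}V^{1-c\eta}\le V+V_0.
$$
Now $V\le V_0$ on $W_0$, and $V\ge V_0^2/2$ on $[-1,1]\setminus W$. Optional stopping bounds the exit probability by $2(k+1)/V_0$. Finally, $\log V_0\asymp m\eta^2$.

(b) Put $\delta=K\sqrt{\log m/m}$, with $K$ a large constant. Run copies from $x$ and $x_*$. Move them independently when their distance exceeds $\delta$, and by a maximal coupling otherwise. Let $y\ge z$ in $W$ be their current positions, and let $y',z'$ be the next ones.

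If $y-z>\delta$, then $F(y)-F(z)\ge c\delta$. For large $K$, Lemma 7 gives $\Pr(y'<z')\le C/m$. Therefore
$$
\mathbb E|y'-z'|\le(1-c\eta)(y-z)+C/m\le y-z-1/m,
$$
where we used $\eta\delta\ge K\sqrt{C_0}\log m/m$.

If $y-z\le\delta$, then $|\arccos y-\arccos z|^2\le C\delta^2$ when $x_*\le1/2$. When $x_*>1/2$, this quantity is at most $C\delta$, and $\eta\ge c$. In both cases, Lemma 8 makes the copies meet with probability at least
$$
p=\exp\big(-C\sqrt{m\eta^2\log m}\big).
$$

Stop when the copies meet or one leaves $W$. The expected number of maximally coupled steps is at most $1/p$, and each increases the distance by at most $2$. Every other step decreases it by at least $1/m$ in expectation. The expected stopping time is thus at most $2m+(2m+1)/p\le5m/p$.

Take $T_1=\lceil m^2/p\rceil$. The process stops by time $T_1$ with probability at least $1-5/m$. Also $\log T_1\le Cm\eta^2/\sqrt{C_0}$. By (a), for large $C_0$ each copy leaves $W$ by then with probability at most $1/m$. ∎

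### D.4 The Later Iterations

Work on the complex Banach space of bounded measurable odd functions on $[-1,1]$. Put $Q=P^{T+T_1}$. By (18), Lemma 10(b) and symmetry,
$$
Qf=\nu(f)\,\Theta+O(\varepsilon\|f\|_\infty).
$$
On $W$ we have $1-\Theta\le2e^{-cm\eta^2}$, so $\nu(\Theta)=1-O(\varepsilon)$. Thus $\Pi f=\Theta\,\nu(f)/\nu(\Theta)$ is a rank-one projection with $\|\Pi\|\le2$ and $\|Q-\Pi\|\le C\varepsilon$.

The resolvent $(z-\Pi)^{-1}=\Pi/(z-1)+(I-\Pi)/z$ is bounded on the circle $|z-1|=1/2$. By a Neumann series, the spectral projection
$$
\Pi'=\frac1{2\pi i}\oint_{|z-1|=1/2}(z-Q)^{-1}\,dz
$$
exists and satisfies $\|\Pi'-\Pi\|\le C\varepsilon<1$. It therefore has rank one. It also commutes with $P$ and preserves real functions.

Hence $\Pi'\Theta=\Theta+O(\varepsilon)$ is an eigenfunction of $P$ with a real eigenvalue $\rho'$. Since $P$ is a contraction,
$$
P^k\Theta=(\rho')^k\Theta+O(\varepsilon)\qquad\text{for every }k\ge0.\tag{19}
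$$
By Lemma 10(a), $P^k\Theta(x_*)\ge3/4$ for $1\le k\le e^{cm\eta^2}$, with a smaller $c$. So $(\rho')^k\ge1/2$ for these $k$. This gives $\rho'>0$ and $1-\rho'\le e^{-cm\eta^2}$. Moreover, $\|Q(I-\Pi')\|=O(\varepsilon)$, while the eigenvalue of $Q$ on the range of $\Pi'$ exceeds $1/2$. Thus $\rho'=\rho$, and the upper bound in (5) follows.

We can now prove (10). For large $C_0$, we have $1-\rho^T\le Te^{-cm\eta^2}\le C/m$, so (16) settles $t\le T$. For $t>T$, equations (16) and (17) give
$$
P^Tr=r(x_*)+O(\varepsilon\sqrt\eta),\qquad P^Tj=j(x_*)\Theta+O(\varepsilon\sqrt\eta).
$$
Apply $P^{t-T}$, and use (19) and $j(x_*)=O(\sqrt\eta)$. The result is
$$
P^tr=r(x_*)+O(\varepsilon\sqrt\eta),\qquad P^tj=\rho^tj(x_*)\Theta+O(\varepsilon\sqrt\eta).
$$
Comparison with (17) proves (10), and hence (4).

### D.5 The Lower Bound on $1-\rho$

Let $\eta_0$ be a small constant and $\mathcal I=\{x:|x|\le\min(\eta,\eta_0)\}$. We claim that, for some $k\le Cm$, the chain hits $\mathcal I$ within $k$ steps with probability at least $e^{-Cm\eta^2}$, from every starting point.

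The claim suffices. For odd $f$ and $x\in\mathcal I$, Lemma 8 applied to $x$ and $-x$ gives
$$
|Pf(x)|=\tfrac12|Pf(x)-Pf(-x)|\le(1-e^{-Cm\eta^2})\|f\|_\infty.
$$
By the strong Markov property, $\rho^{k+1}\le\|P^{k+1}\|\le1-e^{-Cm\eta^2}$. Hence $1-\rho\ge e^{-Cm\eta^2}/(k+1)$. The denominator is absorbed because $m\eta^2\ge\log m$.

**Case $\eta\ge\eta_0$.** With probability at least $1/2$, we have $H\in[c,C]$. The density (9) is then at least $e^{-Cm}$ on $[-\pi/3,\pi/3]$. By (8), $|\alpha'|\le|\cos(\vartheta-\omega)|$. So with probability at least $e^{-Cm}$,
$$
\arcsin|\alpha'|\le(\arcsin|x|-\pi/4)_++\eta_0/2.
$$
Two such steps reach $\mathcal I$.

**Case $\eta<\eta_0$.** By (18) and symmetry, we may start in $W_0$, at the cost of $T$ steps and a factor $1/2$. Change the law by shifting the average $G$ by $-b$ at every step, where $b=K\eta^{3/2}$. This costs $mb^2/2$ in KL-divergence per step.

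We have $\frac{\partial M_x}{\partial\zeta_2}(0)=\beta(qh+\gamma)/(r+\gamma)^{3/2}\ge c\beta$. By Lemma 6(a), $F(x)-x\le\eta x-x^3/(3L^2)$. This is at most $C\eta^{3/2}$ on $[0,1/2]$ and, for small $\eta_0$, at most $-c$ on $[1/2,1]$. Choosing $K$ large and then $\eta_0$ small gives
$$
c\eta\le M_x(0,-b,0)\le x-2\eta^{3/2}\qquad(\eta\le x\le1).
$$
By Lemma 7, a shifted step from $x>\eta$ has drift at most $-\eta^{3/2}$. It lands below zero with probability at most $Ce^{-cm\eta^2}$.

Let $T_2$ be the first time the chain is at most $\eta$. Under the shifted law, optional stopping gives
$$
\eta^{3/2}\,\mathbb E\min(T_2,k')\le C\sqrt\eta+Ck'e^{-cm\eta^2}.
$$
Take $k'=\lceil C'/\eta\rceil$ with $C'$ large. Then the shifted chain hits $[0,\eta]$ within $k'$ steps with probability at least $1/2$. The total divergence is $\mathrm{KL}=k'mb^2/2\le Cm\eta^2$. By data processing, the same event has probability at least $\frac14e^{-2\mathrm{KL}}$ under the original law. This proves the claim and Theorem 2. ∎

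## Appendix E. Proofs of Corollaries 3 and 4 and Proposition 5

**Proof of Corollary 3.** In case (i), Lemma 6(a) gives $\ell_{t-1}\to0$. Now use (4) with $j(0)=0$ and $r(0)=2/\pi$.

In case (ii), $\eta$ is bounded below, so eventually $t-1\ge T$ and (17) applies. The fixed point depends continuously on $\gamma$, and $\rho^{t-1}\to e^{-\tau}$. By (2),
$$
\mathbb E\Theta(\alpha_0)=2\Pr\Big(s\sqrt n+\xi_0+\kappa\xi\sqrt{(s\sqrt n+\xi_0)^2+\chi^2_{d-1}}>0\Big)-1.
$$
The squared coefficient of $\xi$ tends in probability to $(1+s^2)\gamma/(\gamma_c-\gamma)=n/n_{\rm eff}-1$. The displayed probability therefore tends to $\Phi(s\sqrt{n_{\rm eff}})$. ∎

**Proof of Corollary 4.** Evaluate $a,q,h$ at $x=1$ and regard them as functions of $s$, so that $dh/ds=a$. The limits of $\Gamma$ follow directly from its formula. Also,
$$
\frac{d\Gamma}{ds}=2ha-\Lambda(s\sqrt n),\qquad \Lambda(z)=(h+sa)(2\Phi(z)-1)+2hz\varphi(z).
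$$
The derivative $\Lambda'(z)=2\varphi(z)(2h+sa-hz^2)$ changes sign once on $(0,\infty)$, from positive to negative. So it suffices to show $\Lambda>2ha$ at $z=s$ and at $z=\infty$.

First, $\Lambda(s)-2ha=q(sh-a)>0$. Second, $\Lambda(\infty)-2ha=(1-a)(2sa+q)-aq$. This is positive because
$$
2s+\frac qa\ge2s+\frac{e^{-s^2/2}}s\ge\frac{3s}2+\frac1s>s+1\ge\frac{s+\sqrt{s^2+4}}2\ge\frac q{1-a}.
$$
The last inequality is Birnbaum's (1942) bound on $\varphi(s)/(1-\Phi(s))$. Hence $\Gamma$ is strictly decreasing in $s$. ∎

**Proof of Proposition 5.** Here $1-C/m\le\lambda\le1$, so $\kappa=0$ and $\rho=1$. By Lemma 6(a), there is $b=b(\sigma)>0$ such that
$$
F(x)=x-bx^3+O(|x|^5+|x|/m).
$$
By (2), $m^{1/4}\alpha_0\to z_0=s/\sqrt{\gamma_c}$ in probability, and $\mathbb E\alpha_0^2=O(m^{-1/2})$.

Rescale space by $m^{1/4}$ and use time steps of length $m^{-1/2}$. Lemma 7 and the linearization of $M_x$ show that the first, second and fourth moments of the increments, per unit time, converge locally uniformly to $-bz^3$, $v$ and $0$. Here $v=(1+s^2)/(2/\pi+\gamma_c)$. These conditions imply weak convergence to the corresponding diffusion when it is unique and does not explode (Stroock and Varadhan, 1979, Section 11.2). Thus $m^{1/4}\alpha_{\lfloor\tau\sqrt m\rfloor}$ converges in law to $Z_\tau$, where
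$$
dZ_\tau=-bZ_\tau^3\,d\tau+\sqrt v\,d\mathcal B_\tau,\qquad Z_0=z_0,
$$
and $\mathcal B$ is a Brownian motion. Likewise, $m^{1/4}\bar\alpha_{\lfloor\tau\sqrt m\rfloor}$ converges to the solution $z_\tau$ of $\dot z=-bz^3$.

Since $|F(x)|\le|x|$, Lemma 7 gives $\mathbb E\alpha_{k+1}^2\le\mathbb E\alpha_k^2+C/m$. Both rescaled variables are therefore bounded in $L^2$, and their means converge. Using (1) and $r(x)-sj(x)=2/\pi-sj'(0)x+O(x^2)$, we obtain
$$
m^{1/4}\big(\mathrm{gen}_t-\widehat{\mathrm{gen}}_t\big)\to sj'(0)\,(z_\tau-\mathbb EZ_\tau).
$$
All moments of $Z_\tau$ are bounded on bounded time intervals. Repeated use of Itô's formula gives $z_\tau-\mathbb EZ_\tau=\frac32bvz_0\tau^2+O(\tau^3)$, which is positive for small $\tau$. ∎
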